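# Protecting Arbitrarily Correlated Data Against Several Unwanted Inferences

Claude

*Autonomous unpublished manuscript*

***Abstract*—A provider wants to disclose a whitelisted inference through a message that is exactly independent of each of k blacklisted inferences. All inferences are functions of finite-alphabet data. The provider knows the distribution of the data and observes a whole block of T time slots. For every fixed k ≥ 2, and with no assumption on the dependence between slots, we determine the smallest equivocation of the whitelisted inference up to $O((T\log T)^{1-1/k})$. It is the expected maximum of k information densities. Within the same error, any message can be made perfectly private at a utility cost no larger than its total leakage. For stationary ergodic data we obtain the entire asymptotic utility-privacy region for one whitelisted and k blacklisted inferences. The main tool is an inequality that bounds the accuracy of additive least-squares predictors by that of guesses from a single feature.**

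## I. Introduction

A provider who shares sensor data usually has more than one thing to hide. A phone may report its user's activity to an app while concealing the user's location, health and companions. Chakraborty, Bitouzé, Srivastava and Dolecek [1] describe such requirements by a *whitelist* and a *blacklist* of inferences, each a function of the data. They analyze one whitelisted inference X and one blacklisted inference Y, and show that a message M independent of Y has $H(X|M)\ge I(X;Y)$. They ask whether grouping i.i.d. time slots closes the gap, and leave correlation over time for future work.

We study a blacklist $Y_1,\dots,Y_k$ whose entries are protected separately, for data with arbitrary correlation. Merging the entries into one secret is a stronger requirement, and it can destroy all utility. The XOR of two independent fair bits can be released without revealing anything about either bit, whereas a message independent of the pair is useless.

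The case k = 1 is now well understood. The strong functional representation lemma [3], which builds on [2], attains $I(X;Y)+\log(I(X;Y)+1)+O(1)$ and so answers the question in [1]. It is applied to privacy in [4], its additive term is refined in [5], [6], and the case of zero gap is characterized in [7]. These constructions generate X from Y and independent randomness, which protects a single variable. For several secrets, [8], [9] give a linear program and the lower bound $\max_j I(X;Y_j)$. Counting constraints gives the upper bound $\log\sum_j|\mathcal Y_j|$ [8], which can exceed the lower bound by an amount linear in T. To our knowledge, no published result closes this gap for general sources.

Exact independence is the difficult requirement. Weak secrecy can often be upgraded to vanishing leakage for free [10]. Zero leakage, in contrast, can force zero utility when the mechanism does not observe the secret [11]. We show that zero leakage is asymptotically free for any fixed number of secrets that are functions of the observed data.

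The paper is organized as follows. Section II gives the model, a lower bound and the main theorem. Section III extends the perturbation argument of [1, Lemma 3] and reduces the theorem to an inequality on additive predictors. Section IV proves that inequality. Section V treats multiple time slots, and Section VI concludes.

## II. Preliminaries

All random variables (RVs) have finite alphabets, and logarithms are natural. The provider observes data D with a known distribution. The blacklist consists of $Y_j=g_j(D)$ for $j\in[k]=\{1,\dots,k\}$. A message M is *perfectly private* if $I(M;Y_j)=0$ for every j. For a whitelisted inference $X=f(D)$, the utility parameter of [1] is $\delta_U=H(X|M)/H(X)$.

We allow a more general target W, which is any RV jointly distributed with D. It may be X, or a message that the provider would send if some leakage were acceptable. Any joint distribution of (W, D, M) defines a strategy $p(M|D)$. Put

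$$i(w;y_j)=\log\frac{p(y_j|w)}{p(y_j)},\qquad \iota(W)=\mathbb E\max_{j}\, i(W;Y_j).$$

The bound of [1, Theorem 1] states that every M satisfies

$$H(W|M)+I(M;Y_j)\ge I(W;Y_j).\tag{1}$$

Under perfect privacy, the maximum over j can be moved inside the expectation at a cost of $\log k$.

**Theorem 1.** *Every perfectly private M satisfies $H(W|M)\ge\iota(W)-\log k$.*

*Proof:* Since $p(w,y_j,m)\le p(y_j)p(m)$,

$$\mathbb E\big[e^{i(W;Y_j)}p(W|M)\big]\le\sum_{m,w,y_j}p(m)p(w|m)p(y_j|w)=1.$$

By Jensen's inequality, $\iota(W)-H(W|M)\le\log\mathbb E\sum_j e^{i(W;Y_j)}p(W|M)\le\log k$. □

Our main result is that this bound is tight up to a term sublinear in the number of bits of data. Write $\rho=(\Lambda\log\Lambda)^{1-1/k}$.

**Theorem 2.** *For every k ≥ 2 there is a constant $C_k$ with the following property. Let D take at most $e^\Lambda$ values, where $\Lambda\ge3$. For all functions $g_1,\dots,g_k$ and every W, there is a perfectly private M with*

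$$H(W|M)\le\iota(W)+C_k\,\rho,\qquad I(M;D|W)\le C_k\log\Lambda.\tag{2}$$

The second inequality says that M reveals almost nothing that W did not.

Unlike for k = 1, some dependence on the alphabet is unavoidable. Let D = (X, S), where X is uniform on [n] and S is independent and uniform on $\{0,1\}^n$. Let S′ be S with bit X flipped, and let $Y_1=(S,S_X)$ and $Y_2=(S',S_X)$. Then $\mathbb E\,e^{i(X;Y_j)}\le2$, so $\iota(X)\le\log4$. However, as in local decoding of the Hadamard code,

$$2\cdot\mathbf 1\{X=x\}=(-1)^{S_x+S_X}-(-1)^{S'_x+S_X}.$$

The distributions of $Y_1$ and $Y_2$ thus determine that of X. Every perfectly private M therefore has $H(X|M)=\log n$.

From here on, constants in $O(\cdot)$ depend only on k unless stated otherwise.

## III. Approaching the Bound under Perfect Privacy

In the example, a sum $f_1(Y_1)+f_2(Y_2)$ predicts an event that neither inference predicts alone. The next theorem, proved in Section IV, limits this effect.

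**Theorem 3.** *Let k ≥ 2 and $\Lambda\ge3$. Let q be a positive measure of mass at most 1 on a set Ω of at most $e^\Lambda$ points, and let $Y_1,\dots,Y_k$ be functions on Ω. Let Π be the orthogonal projection in $L^2(q)$ onto the space U of sums $\sum_jf_j(Y_j)$. For any disjoint sets $F_z\subseteq\Omega$,*

$$\sum_z\|\Pi\mathbf 1_{F_z}\|_q^2\le e^{O(\rho)}\sum_{j}\sum_y\max_z q\big(F_z\cap\{Y_j=y\}\big)+2e^{-4\Lambda}.\tag{3}$$

We now show that such sums are the only obstacle to Theorem 2.

### A. A Penalized Problem

We first reduce the alphabet of W. Consider the polytope of distributions μ with $\sum_w\mu(w)p(d|w)=p(d)$ for all d. Its vertices have at most $e^\Lambda$ nonzero entries, and $p(w)$ is a mixture of them. The index K of the vertex satisfies $I(K;D)=I(K;D|W)=0$, and conditioning on K does not change $i(w;y_j)$.

It suffices to prove Theorem 2 given each value of K and then include K in the message. After doubling Λ, we may thus assume that the support Ω of (W, D) has at most $e^\Lambda$ points. We denote its points by o.

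Let $L=\max\{0,\lceil\max_j i(W;Y_j)\rceil\}$ and Z = (W, L). For $z=(w,\ell)$, put $b(z)=e^\ell p(w)/p(z)\ge1$. If $p(z,y_j)>0$, then $p(z|y_j)\le p(w|y_j)\le e^\ell p(w)$. Hence

$$p(y_j|z)\le b(z)\,p(y_j).\tag{4}$$

The negative part of an information density has mean at most 1, so $\mathbb EL\le\iota(W)+2\le\Lambda+2$. It follows that $H(L)\le1+\log(\Lambda+3)$ and

$$\mathbb E\log b(Z)=\mathbb EL+H(L|W)\le\iota(W)+O(\log\Lambda).\tag{5}$$

A *state* is a pair (q, q′) of nonnegative measures on Ω such that q + q′ has the same $Y_j$-marginal as p for every j. We call q′ the discarded part and write |q′| for its mass. With $\lambda=\Lambda^2$ and $r(o)=q(o|z)/p(o|z)$, where $z=Z(o)$, the cost of a state is

$$J(q,q')=\sum_zq(z)\log\frac1{q(z)}+\lambda\sum_oq(o)\log r(o)+\lambda|q'|.$$

All three terms are nonnegative, and J is continuous on the compact set of states. By Carathéodory's theorem, some finite mixture of states minimizes $\mathbb EJ$ subject to $\mathbb E(q+q')=p$.

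Let M be the index of the state in this mixture, so that q + q′ is the conditional distribution of (W, D) given M. Then M is perfectly private. Comparison with the single state (p, 0) gives $\mathbb EJ\le H(Z)\le\Lambda$, and therefore

$$\mathbb E|q'|\le1/\Lambda,\qquad \mathbb E\sum_oq(o)\log r(o)\le1/\Lambda.\tag{6}$$

### B. Necessary Conditions on an Optimal State

In the following, Π is the projection of Theorem 3 for the measure q on its support.

**Condition 1.** *For all z, j and $y_j$, we have $q(z,y_j)\le e^2\,q(z)\,b(z)\,p(y_j)$.*

**Condition 2.** *For all z, we have $q(z)\le(1+\lambda)\|\Pi\mathbf 1_{\{Z=z\}}\|_q^2$.*

**Lemma 1.** *Every state of positive weight in the optimal mixture meets Conditions 1 and 2.*

*Proof:* If $q(o)>0$, moving mass from $q(o)$ to $q'(o)$ cannot decrease J. Differentiating gives

$$-\log q(z)-1+\lambda\log r(o)\le\lambda.$$

Thus $r(o)\le e^2$, and (4) gives Condition 1.

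Next let ψ be orthogonal to U in $L^2(q)$. For small ε, both pairs $(q(1\pm\varepsilon\psi),q')$ are states, and their average is (q, q′). Splitting the state in this way cannot decrease the cost, so the second derivative of J in ε is nonnegative. With $\bar\psi=\mathbb E_q[\psi|Z]$, this reads

$$-\|\bar\psi\|_q^2+\lambda\big(\|\psi\|_q^2-\|\bar\psi\|_q^2\big)\ge0.$$

Take $\sigma=\mathbf 1_{\{Z=z\}}$ and $\psi=\sigma-\Pi\sigma$. Then

$$\|\psi\|_q^2=\langle\sigma,\bar\psi\rangle_q\le\sqrt{\lambda/(1+\lambda)}\;\|\sigma\|_q\|\psi\|_q.$$

Hence $\|\Pi\sigma\|_q^2=\|\sigma\|_q^2-\|\psi\|_q^2\ge q(z)/(1+\lambda)$. □

*Proof of Theorem 2:* For each state of the mixture, let $\mathcal S=\{z:q(z)b(z)\le e^{-s}\}$. Condition 1 gives

$$\sum_j\sum_{y_j}\max_{z\in\mathcal S}q(z,y_j)\le ke^{2-s}.$$

Condition 2 and Theorem 3 then give

$$q(\mathcal S)\le(1+\lambda)\big(e^{O(\rho)-s}+2e^{-4\Lambda}\big)\le2/\Lambda$$

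for a suitable positive $s=O(\rho)$.

Call an outcome exceptional if it comes from the discarded part or has $Z\in\mathcal S$. By (6), this has probability at most 3/Λ. For every other outcome, $\log(1/q(z))\le\log b(z)+s$. Conditioning on whether the outcome is exceptional, and using $\mathbb Eq\le p$, we get

$$H(W|M)\le H(Z|M)\le\log2+3+\mathbb E\log b(Z)+s.$$

With (5), this is the first inequality in (2).

For the second, append to M a flag telling whether the outcome was discarded. With $\bar q'=\mathbb Eq'\le p$, (6) gives

$$I(M;D|Z)\le\mathbb E\sum_oq(o)\log r(o)+\sum_o\bar q'(o)\log\frac1{\bar q'(o)}\le3.$$

Hence $I(M;D|W)\le H(L)+3=O(\log\Lambda)$. □

## IV. Bounding Additive Predictors

The difficulty in Theorem 3 is cancellation: a sum $\sum_jf_j(Y_j)$ can be far smaller than its terms. We show that, on a large subset and after reweighting, all such cancellations lie in spaces of small local dimension.

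Since Λ is only an upper bound, we may assume that it exceeds a constant depending on k. Put

$$t=\lceil(\Lambda\log\Lambda)^{1/k}\rceil,\qquad \gamma=\frac{16\log\Lambda}{t}\le1.$$

Both $\gamma\Lambda$ and $t^{k-1}$ are $O(\rho)$. The letters A, B, C denote nonempty subsets of [k]. For matrices, ≤ is the entrywise order and ⪯ is the positive semidefinite order. Unmarked norms are Euclidean or operator norms.

### A. Finding a Regular Subset

For $R\subseteq\Omega$, join two points of R if they agree on $Y_j$ for some $j\in A$. The connected components are the *A-cells* of R. Let $E_A$ be the matrix that averages uniformly over each A-cell. If $A\subseteq B$, then $E_AE_B=E_BE_A=E_B$.

The next lemma uses the link between small-set expansion and return probabilities, as in Arora, Barak and Steurer [12].

**Lemma 2.** *Every nonempty $\Omega'\subseteq\Omega$ has subsets $R_0\subseteq R$ with $|R|\ge e^{-2^k\gamma\Lambda}|\Omega'|$ and $|R_0|\ge|R|/2$ such that the following holds. Let $\bar E_A$ be the principal submatrix on $R_0$ of the matrix $E_A$ of R. For all A, B and $o\in R_0$,*

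$$(\bar E_B\bar E_A\bar E_B)^t(o,o)\le e^{2t}\,\bar E_{A\cup B}(o,o).\tag{7}$$

*Proof:* Let $m_A(R)$ be the size of the largest A-cell of R. Choose a nonempty $R\subseteq\Omega'$ that maximizes $|R|\prod_Am_A(R)^{-\gamma}$. Comparison with Ω′ gives the bound on |R|. Writing $m_C=m_C(R)$, maximality also gives

$$R'\subseteq R,\quad m_C(R')\le e^{-s}m_C\quad\Longrightarrow\quad|R'|\le e^{-\gamma s}|R|.\tag{8}$$

Start with $R_0=R$. We enforce the following property. For all A, B and integers s ≥ t, if S is a union of A-cells and S′ is a union of B-cells, each of size at most $e^{-s}m_{A\cup B}$, then

$$|S\cap S'\cap R_0|\le e^{-\gamma s/2}(|S|+|S'|).\tag{9}$$

While a violation exists, record its *core* $S\cap S'\cap R_0$ and delete $S\cup S'$ from $R_0$. Cores are nonempty, so the process stops. Only s ≤ Λ can occur.

A later core avoids $S\cup S'$, so it shares no value of $Y_j$, $j\in A\cup B$, with the present core. Thus (8) applies to the union of all cores recorded for a given (A, B, s). The deletions for this triple remove at most $e^{-\gamma s/2}|R|\le\Lambda^{-8}|R|$ points. In total we remove at most $4^k\Lambda^{-7}|R|\le|R|/2$ points.

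Now fix A, B and put $m=m_{A\cup B}$. Let f ≥ 0 be constant on A-cells with $\|f\|_1\le1$, and let $g=E_B(\mathbf 1_{R_0}f)$. Then $\|g\|_1\le1$, $\|g\|\le\|f\|$, and

$$\|g\|^2=\int_0^\infty\!\!\int_0^\infty\big|\{f>u\}\cap\{g>v\}\cap R_0\big|\,du\,dv.$$

Put $\theta=e^s/m$ and $\eta=e^{-\gamma s/4}$, and split the domain into three regions.

- The region $\min(u,v)\le\theta$ contributes at most 2θ.
- The region where $v\le\eta u$ or $u\le\eta v$ contributes at most $\eta(\|f\|^2+\|g\|^2)/2$.
- Elsewhere both level sets have size at most 1/θ. By (9), this region also contributes at most $\eta(\|f\|^2+\|g\|^2)/2$.

Therefore $m\|g\|^2\le2e^s+2e^{-\gamma s/4}\,m\|f\|^2$. If $m\|f\|^2\le e^a$ with a ≥ 2t, the choice $s=\lceil a/2\rceil$ gives

$$m\|g\|^2\le8e^{a(1-\gamma/8)}\le e^{a(1-\gamma/16)}.$$

The same holds with A and B exchanged.

Start from $f_0=E_B\mathbf 1_{\{o\}}$, for which $m\|f_0\|^2\le e^\Lambda$. Apply $E_A\mathbf 1_{R_0}$ and $E_B\mathbf 1_{R_0}$ alternately to obtain $f_1,\dots,f_t$. Since $\Lambda(1-\gamma/16)^t\le1$, we have $m\|f_t\|^2\le e^{2t}$. As $\bar E_B^2\le\bar E_B$, the left side of (7) is at most $\|f_t\|^2$. Finally, $1/m\le\bar E_{A\cup B}(o,o)$. □

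### B. Isolating the Cancellations

Fix R and $R_0$ as in Lemma 2. For weights $\omega\in[0,1]^{R_0}$, let $V_C\subseteq\mathbb R^{R_0}$ be the space of vectors

$$\omega\sqrt q\,\sum_{j\in C}f_j(Y_j),$$

and let $P_C$ be the orthogonal projection onto it.

We define constants depending only on k. Let $c_1=1$. Given $c_{\ell-1}$, choose $\pi_\ell(x)=(1-2^{-k}x)^{\nu_\ell}$ with $\nu_\ell$ so large that $\pi_\ell(c_{\ell-1})\le2^{-k-2}$. Define $c_\ell\in(0,c_{\ell-1})$ by $\pi_\ell(c_\ell)=1/2$. Recursively, put

$$Q_C=\Big(c_{|C|}P_C-\sum_{A\subsetneq C}Q_A^2\Big)_+^{1/2},\tag{10}$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. Thus $Q_{\{j\}}=P_{\{j\}}$, and $Q_C$ covers the directions of $V_C$ that smaller sets reach only through cancellation.

By induction, $0\preceq Q_C\preceq I$, the range of $Q_C$ lies in $V_C$, and $Q_C$ is block diagonal over C-cells. Moreover,

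$$\sum_{A\subseteq C}Q_A^2\succeq c_{|C|}P_C.\tag{11}$$

Call a matrix N *(A, κ)-flat* if $0\preceq N\preceq I$ and $|N|\le\kappa\bar E_A$ entrywise. If N is block diagonal over A-cells, it suffices by Cauchy–Schwarz to check the last inequality on the diagonal.

The next lemma is reminiscent of Hartz's theorem that finite sums of full Fock spaces over subspaces are closed [13]. Here, however, no tensor structure is available.

**Lemma 3.** *There are numbers $\kappa_\ell=\exp(O(t^{\ell-1}))\ge1$, for $\ell\in[k]$, such that the following holds for every ω. If $Q_A$ is $(A,\kappa_{|A|})$-flat whenever $|A|<\ell$, then at most $|R_0|/(2k)$ points o satisfy*

$$u_\ell(o):=\max_{|C|=\ell}\frac{Q_C(o,o)}{\kappa_\ell\,\bar E_C(o,o)}>1.$$

*Proof:* Suppose that $\kappa_1,\dots,\kappa_{\ell-1}$ have been chosen. We show that, for $|C|=\ell$, the rank of $Q_C$ on each C-cell is at most some $n_\ell=\exp(O(t^{\ell-1}))$. This gives

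$$\sum_o\frac{Q_C(o,o)}{\bar E_C(o,o)}\le n_\ell|R|\le2n_\ell|R_0|,$$

and Markov's inequality proves the lemma with $\kappa_\ell=4k2^kn_\ell$. We can take $n_1=1$, so let ℓ ≥ 2.

*Step 1: Products.* Fix a constant $\tau\in(0,1)$. Consider a product $w=Q_{A_1}\cdots Q_{A_h}$ of bounded length h, with each $A_i\subsetneq C$ and with union $A=\bigcup_iA_i$. We claim that

$$ww^{\mathsf T}\preceq h\tau I+N\quad\text{for some }\big(A,\exp(O(t^{|A|-1}))\big)\text{-flat }N.\tag{12}$$

For h = 1, take $N=Q_{A_1}$. Otherwise write $w=Q_Bw'$, and let A′ and N′ be the union and the flat matrix for w′. Put $H=Q_BN'Q_B$. Then

$$ww^{\mathsf T}\preceq(h-1)\tau I+H,\qquad |H|\le\kappa^3\bar E_B\bar E_{A'}\bar E_B,$$

where κ is the larger of the flatness constants of $Q_B$ and N′.

If one of A′, B contains the other, then $\bar E_B\bar E_{A'}\bar E_B\le\bar E_A$, and we take N = H.

Otherwise both sets are smaller than A, so $\log\kappa=O(t^{|A|-2})$. Let N be the spectral projection of H for eigenvalues above τ. It is block diagonal over A-cells, with $H\preceq\tau I+N$ and $N\preceq\tau^{-t}H^t$. By (7),

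$$N(o,o)\le\tau^{-t}\kappa^{3t}e^{2t}\,\bar E_A(o,o).$$

This proves (12).

When A = C, the trace of N on a C-cell is at most $\exp(O(t^{\ell-1}))$. On that cell, w therefore has at most $\exp(O(t^{\ell-1}))$ singular values above $\sqrt{(h+1)\tau}$.

*Step 2: Inclusion and exclusion.* Work on one C-cell. Let G be the block matrix $(Q_AQ_{A'})$ indexed by $A,A'\subsetneq C$. Its nonzero eigenvalues are those of $\sum_{A\subsetneq C}Q_A^2$, which has range $V_C$ and norm at most $2^k$. By (10), the rank of $Q_C$ equals the dimension of the span $\mathcal L$ of the eigenvectors of G with eigenvalues in $(0,c_\ell)$.

For $B\subsetneq C$, let $G_B$ be the principal submatrix of G indexed by $A\subseteq B$. By (11), its nonzero eigenvalues are at least $c_{\ell-1}$. Put $G_C=G$ and

$$\Delta=\sum_{\emptyset\ne B\subseteq C}(-1)^{|C\setminus B|}\,\pi_\ell(G_B),$$

where each term is padded with zeros to the size of G.

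Any $x\in\mathcal L$ lies in the range of G, so $x=(Q_Av)_A$ for some v. Its restriction to the indices $A\subseteq B$ then lies in the range of $G_B$. Hence $\|\pi_\ell(G_B)x\|\le2^{-k-2}\|x\|$ for $B\subsetneq C$, whereas $\|\pi_\ell(G)x\|\ge\|x\|/2$. It follows that

$$\|\Delta x\|\ge\|x\|/4\qquad(x\in\mathcal L).\tag{13}$$

Now expand each power of $G_B$ as a sum over sequences of block indices. A sequence occurs, with the same coefficient, for exactly those B that contain its union. The alternating sum cancels it unless that union is C. Thus Δ is a linear combination of O(1) terms with coefficients O(1). Each term has a single nonzero block, which is a product of length at most $2\nu_\ell$ with union C.

Take τ small enough in terms of k. By Step 1, Δ is the sum of a matrix of rank $\exp(O(t^{\ell-1}))$ and a matrix of norm less than 1/4. By (13), the first matrix is injective on $\mathcal L$. This bounds $\dim\mathcal L$ as required. □

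### C. Choosing the Weights

Lemma 3 leaves a few points at which flatness fails, and deleting them may create new ones. We lower their weights instead. Cohen et al. [14] use this idea to bound the leverage scores of one matrix. Our matrices depend on the weights in a more involved way, so we use a fixed point.

**Lemma 4.** *There is an ω, equal to 1 on at least half of $R_0$, for which every $Q_A$ is $(A,\kappa_{|A|})$-flat.*

*Proof:* The numbers $u_\ell(o)$ are bounded uniformly in ω, and they vanish when $\omega(o)=0$. We first show that $u_\ell(o)$ is continuous at every ω with $\omega(o)>0$.

Let $\omega_n\to\omega$, and pass to a subsequence on which each $P_C(\omega_n)$ converges. The limit is the projection onto some space $V'_C\supseteq V_C(\omega)$. On the support of ω, the ratios $\omega/\omega_n$ tend to 1. So restricting a vector of $V'_C$ to this support gives a vector of $V_C(\omega)$. Hence $V'_C$ is the direct sum of $V_C(\omega)$ and a space of vectors vanishing on the support. The operations in (10) are continuous and respect this block decomposition, which proves the claim.

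We now prove the following statement by induction on $\ell=0,\dots,k$. For all $s_{\ell+1},\dots,s_k>0$, there are weights ω and a set $\mathcal E$ of at most $\ell|R_0|/(2k)$ points such that $u_i\le1$ everywhere for $i\le\ell$, and

$$\omega\le\exp\Big(-\sum_{i>\ell}s_i(u_i-1)_+\Big),\quad\text{with equality outside }\mathcal E.\tag{14}$$

For ℓ = 0, the right side of (14) maps a cube $[\zeta,1]^{R_0}$ continuously into itself, for some ζ > 0. Brouwer's theorem gives a fixed point.

For the step from ℓ to ℓ + 1, fix $s_{\ell+2},\dots,s_k$ and let $s_{\ell+1}\to\infty$. For each value of $s_{\ell+1}$, add to $\mathcal E$ the points with $u_{\ell+1}>1$. By Lemma 3, there are at most $|R_0|/(2k)$ of them. Pass to a subsequence on which the enlarged set is constant and ω converges.

Where the limiting weight is positive, continuity and (14) give $u_i\le1$ for $i\le\ell+1$, together with the new inequality (14). Where it is zero, these statements are trivial. Outside the enlarged set, the weights stay bounded away from zero, so equality passes to the limit.

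The case ℓ = k is the lemma. □

*Proof of Theorem 3:* The points with $q(o)\le e^{-5\Lambda}$ have total mass at most $e^{-4\Lambda}$. Divide the other points into O(Λ) classes, on each of which q varies by a factor of at most e.

Let Ω′ be a nonempty subset of one class. Lemmas 2 and 4 give a set $R_1=\{\omega=1\}$ with $|R_1|\ge e^{-O(\rho)}|\Omega'|$. Put $v_z=\sqrt q\,\mathbf 1_{F_z\cap R_1}$. For every $\phi\in U$,

$$\langle\mathbf 1_{F_z\cap R_1},\phi\rangle_q=\langle v_z,\omega\sqrt q\,\phi\rangle\le\|P_{[k]}v_z\|\,\|\phi\|_q.$$

We apply (11), then $Q_A^2\preceq Q_A$, then flatness, and finally $E_A\preceq E_{\{j\}}$ for $j\in A$:

$$\|\Pi\mathbf 1_{F_z\cap R_1}\|_q^2\le\frac1{c_k}\sum_A\langle v_z,Q_Av_z\rangle\le e^{O(\rho)}\sum_j\langle v_z,E_{\{j\}}v_z\rangle.\tag{15}$$

Fix j. Let $n_y$ and $n_{z,y}$ count the points with $Y_j=y$ in R and in $F_z\cap R_1$, respectively. Let $q_{\max}$ be the maximum of q on the class. Since $\sum_zn_{z,y}\le n_y$,

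$$\sum_z\langle v_z,E_{\{j\}}v_z\rangle\le q_{\max}\sum_{y,z}\frac{n_{z,y}^2}{n_y}\le e\sum_y\max_zq\big(F_z\cap\{Y_j=y\}\big).\tag{16}$$

Remove $R_1$ from Ω′ and repeat. This partitions all the classes into $n^*=e^{O(\rho)}$ pieces, each satisfying (15) and (16). By Cauchy–Schwarz,

$$\sum_z\|\Pi\mathbf 1_{F_z}\|_q^2\le2e^{-4\Lambda}+2n^*\sum_{R_1}\sum_z\|\Pi\mathbf 1_{F_z\cap R_1}\|_q^2,$$

and (3) follows. □

## V. Reaching the Bound by Using Time

Let $(D_t)$ be a process on a fixed finite alphabet $\mathcal D$, and let the provider send one message for the block $D_1^T$. Write $\mathbf X=(f(D_t))_{t\le T}$ and $\mathbf Y_j=(g_j(D_t))_{t\le T}$. In this section k ≥ 2 is fixed. Constants in $O(\cdot)$ depend on k and $|\mathcal D|$, but not on the distribution. Entropy and information rates are denoted by $\bar H$ and $\bar I$.

**Corollary 1.** *Let $H_T^*$ be the infimum of $H(\mathbf X|M)$ over perfectly private messages. For every distribution of $D_1^T$,*

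$$H_T^*=\mathbb E\max_j i(\mathbf X;\mathbf Y_j)+O\big((T\log T)^{1-1/k}\big).$$

*If $(D_t)$ is stationary and ergodic with $\bar H(X)>0$, then*

$$\delta_U^{(T)*}:=\frac{H_T^*}{H(\mathbf X)}\longrightarrow\frac{\max_j\bar I(X;Y_j)}{\bar H(X)}.$$

*Proof:* Apply Theorems 1 and 2 with Λ = O(T). In the ergodic case, the Shannon–McMillan theorem [15] gives $i(\mathbf X;\mathbf Y_j)/T\to\bar I(X;Y_j)$ in $L^1$. □

For ergodic data, the whole blacklist therefore costs only as much per slot as its most expensive entry. The next corollary covers whitelists of any length.

**Corollary 2.** *For every distribution of $D_1^T$ and every message W, there is a perfectly private M such that every function Γ of $D_1^T$ satisfies*

$$-O(\log T)\le I(W;\Gamma)-I(M;\Gamma)\le\sum_jI(W;\mathbf Y_j)+O\big((T\log T)^{1-1/k}\big).$$

*Proof:* Take M from Theorem 2. The difference lies between $-I(M;D_1^T|W)$ and $H(W|M)$. Also, $\iota(W)\le\sum_j\big(I(W;\mathbf Y_j)+1\big)$. □

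In particular, any utility rates attainable with leakage o(T) are attainable with no leakage.

Call a nonnegative tuple $(h,\ell_1,\dots,\ell_k)$ *achievable* if there are messages with $H(\mathbf X|M)\le Th+o(T)$ and $I(M;\mathbf Y_j)\le T\ell_j+o(T)$. When $\ell_j=0$, we also require that $I(M;\mathbf Y_j)=0$ for every T.

**Corollary 3.** *For stationary ergodic data, $(h,\ell_1,\dots,\ell_k)$ is achievable if and only if $h+\ell_j\ge\bar I(X;Y_j)$ for every j.*

*Proof:* Necessity follows from (1). For sufficiency we may assume $h\le\bar H(X)$, and we use standard random binning. Let β be a uniformly random map from the values of $\mathbf X$ to $n=\lceil e^{T(\bar H(X)-h)}\rceil$ bins, and let $W=(\beta,\beta(\mathbf X))$. Jensen's inequality gives

$$H(\beta(\mathbf X)\mid\beta,\mathbf Y_j)\ge-\mathbb E\log\big(p(\mathbf X|\mathbf Y_j)+1/n\big),$$

and the same holds without $\mathbf Y_j$. By the Shannon–McMillan theorem,

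$$H(\mathbf X|W)\le Th+o(T),\qquad I(W;\mathbf Y_j)\le T\big(\bar I(X;Y_j)-h\big)_++o(T).$$

If some $\ell_j$ vanish, apply Corollary 2 to the blacklist formed by those entries, repeating an entry if there is only one. Their leakage becomes zero, and the other quantities change by o(T). □

## VI. Conclusion

For a fixed number of blacklisted functions of finite-alphabet data, we determined the best utility under perfect privacy to first order, whatever the correlation over time. For stationary ergodic data, the elementary bound of [1], applied to each entry of the blacklist, describes the whole asymptotic region.

The mechanism comes from an optimization over distributions on entire blocks, so it is neither computationally efficient nor causal. We also make no claim that the exponent 1 − 1/k is optimal. Natural next steps are efficient mechanisms, blacklists that grow with T, and side information that the provider cannot observe.
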